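\documentclass[10pt]{amsart}

\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{intro_theorem}{Theorem \ref{main}}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\begin{document}

\title{A One-Step Proof of the Lipschitz Bound for Single-Node Reservoirs with Delay Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
DiMarco proved that the output of a reservoir computer with one nonlinear node and a delay line is a Lipschitz function of its input. We derive this theorem from a single inequality between the states at two consecutive times. The argument takes a few lines, applies at each instant, and removes the number of nodes from the constant. We also record sharp bounds for every loop gain less than $1$.
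\end{abstract}

\maketitle

\section{Introduction}

A reservoir computer drives a fixed dynamical system with a signal and reads off a weighted sum of its states. The system may be a random network, as in Jaeger's echo state networks~\cite{jaeger}, or one nonlinear node feeding a delay line~\cite{appeltant}. For the second design, DiMarco~\cite[Theorem 3.5]{dimarco} bounded the distance between two outputs by a multiple of the distance between the inputs. His proof writes the states as nested compositions of the nonlinearity and estimates them on each successive trip around the loop. The shortest earlier route to the theorem that we know of goes through a state estimate of Prater~\cite[Theorem 2]{prater}, which is proved by induction on the number of trips. Both arguments end by summing a geometric series.

Our aim is to show that the signal need not be followed around the loop at all. In one time step a single value leaves the delay line, a single value enters, and the others change places. So the squared distance between two states can be controlled by comparing the entering value with the departing one. In Section \ref{bound_section} this gives DiMarco's inequality \eqref{original} by way of a stronger one. The notation is explained in Section \ref{prelim}.

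\begin{intro_theorem}
Let $f$ be $L$-Lipschitz with $\alpha L\leq 1/\sqrt{2}$, and let $u,v\in\mathbb{R}^M$ be inputs. Then
\[
|y_u(t)-y_v(t)|^2\leq 2|w|^2(L\beta)^2\|u-v\|^2\qquad(1\leq t\leq M).
\]
In particular, if $\alpha L<1/\sqrt{2}$, then
\begin{equation}\label{original}
\|y_u-y_v\|^2\leq |w|^2M(L\beta)^2(N+1)\left(1+\frac{2}{1-2\alpha^2L^2}\right)\|u-v\|^2.
\end{equation}
\end{intro_theorem}

The principle behind the proof is classical in control theory. The squared distance serves as a storage function in the sense of Willems~\cite{willems}, and a sum of squares over a delay window is a standard Lyapunov--Krasovskii functional~\cite{fridman}. Clabaut, Auriol, Boussaada and Mazanti~\cite{clabaut} apply such functionals to delay reservoirs in continuous time. Our contribution is the observation that this principle reduces \eqref{original} to one step of the dynamics. No result from these works is used.

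Section \ref{sharp_section} is not needed for Theorem \ref{main}. It treats the full range $\alpha L<1$, shows that the constants obtained are best possible, and answers a question from \cite{dimarco}.

\section{Preliminaries}\label{prelim}

\subsection{Notation and definitions}
Fix integers $N\geq 0$ and $M\geq 1$, a \textit{feedback gain} $\alpha\in(0,1)$, an \textit{input gain} $\beta\in(0,1)$, and a function $f:\mathbb{R}\to\mathbb{R}$. We call $f$ \textit{$L$-Lipschitz} if $|f(p)-f(q)|\leq L|p-q|$ for all real $p,q$, and we then refer to $\alpha L$ as the \textit{loop gain}.

\begin{definition}\label{reservoir}
An \textit{input} is a vector $u=(u(1),\dots,u(M))\in\mathbb{R}^M$. The \textit{states} $x^{(u)}(t)=(x_0^{(u)}(t),\dots,x_N^{(u)}(t))$ are determined by $x^{(u)}(0)=0$ and, for $1\leq t\leq M$,
\begin{equation}\label{dynamics}
\begin{split}
x_0^{(u)}(t)&=f\bigl(\alpha x_N^{(u)}(t-1)+\beta u(t)\bigr),\\
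x_k^{(u)}(t)&=x_{k-1}^{(u)}(t-1)\qquad(1\leq k\leq N).
\end{split}
\end{equation}
For \textit{weights} $w=(w_0,\dots,w_N)\in\mathbb{R}^{N+1}$, the \textit{output} $y_u\in\mathbb{R}^M$ is given by $y_u(t)=\sum_{k=0}^N w_kx_k^{(u)}(t)$.
\end{definition}

We use two Euclidean norms, one across the nodes and one across time.

\begin{center}
\begin{tabular}{|l|l|}
\hline
Symbol & Meaning \\ \hline\hline
$|z|$ & $(z_0^2+\dots+z_N^2)^{1/2}$, for a state or weight vector $z$ \\ \hline
$\|z\|$ & $(z(1)^2+\dots+z(M)^2)^{1/2}$, for a time series $z$ \\ \hline
\end{tabular}
\end{center}

\section{A bound on input $\mapsto$ output distance}\label{bound_section}

We compare two copies of the same reservoir, driven by different inputs.

\begin{theorem}\label{main}
Let $f$ be $L$-Lipschitz with $\alpha L\leq 1/\sqrt{2}$, and let $u,v\in\mathbb{R}^M$ be inputs. Then
\begin{equation}\label{pointwise}
|y_u(t)-y_v(t)|^2\leq 2|w|^2(L\beta)^2\|u-v\|^2\qquad(1\leq t\leq M).
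\end{equation}
In particular, \eqref{original} holds if $\alpha L<1/\sqrt{2}$.
\end{theorem}

\begin{proof}
Put $d(t)=x^{(u)}(t)-x^{(v)}(t)$. The Lipschitz condition, the inequality $(p+q)^2\leq 2p^2+2q^2$, and the hypothesis $2\alpha^2L^2\leq 1$ give
\begin{equation}\label{head}
\begin{split}
d_0(t)^2&\leq\bigl(\alpha L|d_N(t-1)|+L\beta|u(t)-v(t)|\bigr)^2\\
&\leq d_N(t-1)^2+2(L\beta)^2|u(t)-v(t)|^2.
\end{split}
\end{equation}
Adding the equalities $d_k(t)^2=d_{k-1}(t-1)^2$ for $1\leq k\leq N$, we obtain
\begin{equation}\label{step}
|d(t)|^2\leq|d(t-1)|^2+2(L\beta)^2|u(t)-v(t)|^2.
\end{equation}
Since $d(0)=0$, it follows that $|d(t)|^2\leq 2(L\beta)^2\|u-v\|^2$ for all $t$. This proves \eqref{pointwise}, because $|y_u(t)-y_v(t)|\leq|w|\,|d(t)|$ by the Schwarz inequality. Summing \eqref{pointwise} over the $M$ values of $t$ gives \eqref{original} with $2$ in place of the larger number $(N+1)\bigl(1+\frac{2}{1-2\alpha^2L^2}\bigr)$.
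\end{proof}

\begin{remark}
Definition \ref{reservoir} is the system of \cite[Definition 3.2]{dimarco}, except that the latter also lists the condition $x_0(1)=f(0)$. If that condition is taken to override \eqref{dynamics} at $t=1$, then $d_0(1)=0$, so \eqref{head} and the rest of the proof still hold. The version with $N$ nodes in \cite[Definition 2.1]{dimarco} is covered as well, since \eqref{pointwise} does not involve the number of nodes.
\end{remark}

\begin{remark}
In our notation, Prater's theorem \cite[Theorem 2]{prater} gives
\[
|d(t)|\leq L\beta\sqrt{N+1}\;\frac{1-(\alpha L)^{\lfloor t/(N+1)\rfloor+1}}{1-\alpha L}\,\max_s|u(s)-v(s)|.
\]
Its proof traces each node back to node $0$ to relate the times $t$ and $t-N-1$. It then divides $t$ by $N+1$, iterates down to the remainder, computes the states on the first trip explicitly, and sums a geometric series. To reach \eqref{original} one applies the Schwarz inequality as above and checks that $(1-\alpha L)^{-2}\leq 2/(1-2\alpha^2L^2)$. The telescoping inequality \eqref{step} replaces all of this except the Schwarz inequality. It needs no geometric decay, only the fact that the shift and the feedback do not by themselves increase $|d(t)|$. Prater's estimate has an advantage of its own, in that it involves only the largest input difference.
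\end{remark}

\section{Larger gains and sharpness}\label{sharp_section}

The threshold $1/\sqrt{2}$ entered only through the inequality $(p+q)^2\leq 2p^2+2q^2$. A weighted form of that inequality gives the first estimate below. The second, in which $M$ does not appear, is an instance of the small-gain argument of Zames~\cite{zames}.

\begin{fact}\label{larger}
Let $f$ be $L$-Lipschitz with $a=\alpha L<1$. For all inputs $u,v$ and all $1\leq t\leq M$,
\begin{align}
|y_u(t)-y_v(t)|^2&\leq\frac{|w|^2(L\beta)^2}{1-a^2}\sum_{s=1}^t|u(s)-v(s)|^2,\label{sharp_point}\\
\|y_u-y_v\|&\leq\frac{L\beta}{1-a}\left(\sum_{k=0}^N|w_k|\right)\|u-v\|.\label{sharp_total}
\end{align}
\end{fact}

\begin{proof}
The Schwarz inequality for $(a,\sqrt{1-a^2})$ and $(p,q/\sqrt{1-a^2})$ reads $(ap+q)^2\leq p^2+q^2/(1-a^2)$. Using it in \eqref{head} yields \eqref{step} with $1/(1-a^2)$ in place of $2$, and \eqref{sharp_point} follows as before.

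Now regard each $d_k$ as a time series. Since $d_k(0)=0$, delaying it by one step cannot increase its norm, so
\[
\|d_N(\cdot-1)\|\leq\|d_N\|\leq\dots\leq\|d_0\|.
\]
The first line of \eqref{head} and the triangle inequality then give $\|d_0\|\leq a\|d_0\|+L\beta\|u-v\|$. Solve for $\|d_0\|$ and use $\|y_u-y_v\|\leq\sum_k|w_k|\,\|d_k\|$ to obtain \eqref{sharp_total}.
\end{proof}

One family of examples shows that these estimates are sharp.

\begin{fact}\label{example}
Let $L>0$, $a=\alpha L$, $f(z)=L|z|$ and $w=(1,0,\dots,0)$. If $a<1$, then neither constant in Fact \ref{larger} can be replaced by a smaller one valid for all $M$. If $a\geq 1$, then no finite constant is valid for all $M$ in either estimate.
\end{fact}

\begin{proof}
Let $t_j=1+j(N+1)$ and $M=t_n$. Take $v=0$, so that $y_v=0$, and let $u\geq 0$ vanish outside $\{t_0,\dots,t_n\}$. All states are nonnegative, so \eqref{dynamics} gives $y_u(t_0)=L\beta u(t_0)$ and $y_u(t_j)=ay_u(t_{j-1})+L\beta u(t_j)$ for $j\geq 1$. Hence
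\begin{equation}\label{response}
y_u(t_j)=L\beta\sum_{i=0}^j a^{j-i}u(t_i).
\end{equation}
The choices $u(t_i)=a^{n-i}$ and $u(t_i)=1$ give, respectively,
\[
\frac{y_u(M)^2}{\|u\|^2}=(L\beta)^2\sum_{i=0}^n a^{2i}
\qquad\text{and}\qquad
\frac{\|y_u\|^2}{\|u\|^2}\geq\frac{(L\beta)^2}{n+1}\sum_{j=0}^n\left(\sum_{i=0}^j a^i\right)^2.
\]
As $n\to\infty$, the right sides tend to $(L\beta)^2/(1-a^2)$ and $(L\beta)^2/(1-a)^2$ if $a<1$, and to infinity if $a\geq 1$.
\end{proof}

Taking $a=1/\sqrt{2}$ shows that the constant $2$ in \eqref{pointwise} cannot be lowered.

\begin{remark}
DiMarco asked \cite[Question 3.7]{dimarco} whether $|y_u(t)-y_v(t)|$ is bounded at each time by a constant multiple of $|u(t)-v(t)|$. In general it is not. In \eqref{response} take $n=1$, $u(t_0)=1$ and $u(t_1)=0$. The inputs $u$ and $v=0$ agree at time $t_1$, while their outputs differ there by $aL\beta>0$. A bound at a single instant must therefore involve the earlier inputs, as \eqref{sharp_point} does.
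\end{remark}

\end{document}
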